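# WHAT REMOVAL BUYS: SHARP ROUND–REMOVAL TRADEOFFS FOR GENERATING REPULSIVE POINT CONFIGURATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Diffusion models for point configurations, such as Denoising Papangelou Score Matching (DPSM), alternate between inserting a batch of independent points and removing some of the points present. In continuous time the removals are unnecessary. We ask how many are needed when the number of rounds is finite, and answer this for finite-range pairwise Gibbs processes at every activity. The answer is set by the interaction of two points of the same type at contact. Exact generation in $M$ rounds takes order $1/M$ removals per point for a hard core, and order $M^{-1-d/s}$ when the pair factor vanishes like $r^s$ in dimension $d$. A Strauss process with factor $e^{-\beta}$ takes only $\exp[-(2/\beta+o(1))\log^2M]$. Without removal, the optimal numbers of rounds in a window of volume $N$ are, respectively,
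$$\Theta(N),\qquad \Theta\big(N^{s/(s+d)}\big),\qquad \Theta\Big((\log N)^{-1/4}e^{\sqrt{(\beta/2)\log N}}\Big).$$
The lower bounds allow arbitrary computation and latent variables. We also show that DPSM with its exact field produces a valid hard-core configuration of positive density in $O(\log N)$ steps, a task that needs $\Omega(N)$ rounds without removal.

## 1 INTRODUCTION

Cells occupy space, so models of their positions usually include short-range repulsion. Generative models gain speed by placing many points at once, independently given the current state. These two features conflict, because points inserted in the same batch cannot avoid one another.

DPSM (Anonymous, 2027) generates configurations with one time-dependent Papangelou field that drives both insertion and removal. Its numerical sampler alternates removals with Poisson insertions, and its benchmarks include Strauss processes and a hard-core process. Yet removal is not needed to represent these laws. Revealing the points of a sample at independent uniform times gives a pure insertion process with the correct endpoint. For a sampler with unrestricted intensities, any benefit of removal must therefore come from having finitely many rounds.

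This suggests the question studied here. *How many removals does an $M$-round sampler need, and how many rounds does it need if it makes none?* An error analysis of one discretization cannot settle this, since a retrained or distilled sampler may choose its intensities to compensate for collisions.

We show that this compensation is very effective for soft repulsion, and we find its limit. Our contributions are:

- **A sharp tradeoff.** We determine the least expected number of removals for exact generation in $M$ rounds, up to constant factors in rounds and removals. No mixing or low-activity assumption is needed.
- **The cost of omitting removal.** We determine the optimal number of insertion-only rounds up to a constant factor. It is linear in the volume for a hard core and subpolynomial for every soft Strauss interaction.
- **A separation for DPSM itself.** The noisy Papangelou field removes every forbidden pair at rate at least $1/t$. This gives an exponential saving in the number of rounds needed to respect a hard core.

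## 2 RELATED WORK

**Generative models for point configurations.** ADD-THIN and Point Set Diffusion corrupt data by thinning and Poisson superposition (Lüdke et al., 2023; 2025). DPSM reverses this path with a Papangelou field and bounds the error of the continuous-time reversal (Anonymous, 2027). Its finite-step sampler is a form of tau-leaping (Gillespie, 2001). We optimize over all samplers built from independent batches.

**Exact simulation of Gibbs processes.** A process with bounded Papangelou intensity is a dependent thinning of a Poisson process (Preston, 1975; Georgii & Küneth, 1997). This gives one round and $O(N)$ removals, which is one endpoint of our tradeoff. Partial rejection sampling generates low-density hard disks by local removals and Poisson insertions in $O(\log N)$ expected rounds (Guo & Jerrum, 2018), and extends to Strauss processes (Moka & Kroese, 2019). These works address existence and running time. We know of no earlier sharp bounds on the number of removals.

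**Parallel decoding and correction.** Jiang et al. (2025) prove that remasking increases the power of diffusion language models whose predictors are constant-depth circuits. Chen & Wang (2026) separate masked from uniform diffusion in a score-oracle model. Wen et al. (2026) bound the serial depth of adaptive unmasking rules. Some restriction on the predictor is essential in that setting, since a sampler holding a hidden target draw could write it out in one round. Our lower bounds hold even for samplers with such a draw.

**Sources of the techniques.** The lower bounds develop the birthday obstruction familiar from finite exchangeability (Diaconis & Freedman, 1980). The upper bound borrows from speculative decoding and block verification the idea of subtracting probability mass that longer drafts have already supplied (Leviathan et al., 2023; Sun et al., 2024). Here the residual must itself be generated by Poisson batches. We assemble the local samplers by a standard colored Gibbs sweep (Geman & Geman, 1984).

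## 3 PRELIMINARIES

Let $W=[0,L)^d$, $N=L^d$, and $E=W\times\{1,\dots,K\}$, with Lebesgue measure on each type. Constants $c,C>0$ may change between lines. They depend on the model but not on $N$ or $M$.

### 3.1 PAIR INTERACTIONS AND CONTACT BEHAVOR

The target law $P$ has density, relative to the unit-rate Poisson process, proportional to
$$p(X)=\Gamma(X)\prod_{(x,m)\in X}z_m,\qquad \Gamma(X)=\prod_{\{u,u'\}\subseteq X}\gamma(u,u').\tag{1}$$
The activities $z_m$ are positive. The factor $\gamma((x,m),(x',m'))=\gamma_{mm'}(\|x-x'\|)$ is measurable, symmetric, nonnegative, and equal to one beyond a distance $R$. We assume that the Papangelou field is bounded uniformly in the window:
$$f(u;X)=p(X\cup\{u\})/p(X)\le\bar f\qquad\text{whenever }p(X)>0.\tag{2}$$
This holds whenever $\gamma\le1$. It also permits bounded attraction outside a hard core.

For each type $m$, we assume that $\gamma_{mm}$ has one of three forms on an interval $[0,r_0]$. Each form has an associated removal rate $\Psi_m$ and round count $D_m$.

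| Case | $\gamma_{mm}(r)$ for $r\le r_0$ | $\Psi_m(M)$ | $D_m(N)$ |
|---|---|---|---|
| H (hard core) | $0$ | $M^{-1}$ | $N$ |
| P (power law) | between $cr^s$ and $Cr^s$, $s>0$ | $M^{-1-d/s}$ | $N^{s/(s+d)}$ |
| S (Strauss) | $e^{-\beta}$, $\beta>0$ | $(M\log M)^{-(2/\beta)\log M}$ | $(\log N)^{-1/4}e^{\sqrt{(\beta/2)\log N}}$ |

Write $\Psi=\max_m\Psi_m$ and $D=\max_mD_m$. In case S, for large $M$, any fixed power of $M$ multiplying $\Psi_m(M)$ can be absorbed by rescaling its argument by a constant.

### 3.2 BATCH SAMPLERS

An **$M$-round batch sampler** starts from the empty configuration. In each round it chooses an integer $n\ge0$ and a probability distribution on $E$. It inserts $n$ independent draws from that distribution and then removes any subset of the points present. All choices may depend on the full history and on auxiliary randomness. Points are counted with multiplicity.

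A Poisson batch is a special case, obtained by drawing $n$ first. The numerical DPSM sampler therefore belongs to this class, for any learned field and any global descriptor.

A sampler is **insertion-only** if it never removes a point. It is **field-driven** if every batch is Poisson, with an intensity determined by the round index and the current configuration.

## 4 TRADING ROUNDS FOR REMOVALS

### 4.1 EXACT GENERATION

Let $\mathrm{Rem}(M,N)$ be the infimum of the expected number of removals over $M$-round batch samplers whose output has law exactly $P$.

**Theorem 1 (Round–removal tradeoff).** *There are constants $c,C,M_0$ such that, for $M\ge M_0$ and $N\ge CM\log M$,*
$$cN\,\Psi(CM)\le\mathrm{Rem}(M,N)\le CN\,\Psi(cM).\tag{3}$$
*The upper bound is attained with Poisson batches.*

The Strauss rate comes from comparing two cluster frequencies. Up to factors $C^{\pm k}/k!$, independent batches create tight clusters of $k$ points with frequency at least $M^{1-k}$. The target contains them with frequency $e^{-\beta k(k-1)/2}$. These frequencies cross at $k\approx(2/\beta)\log M$.

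Larger clusters are overproduced and must be broken up, as Appendix A proves. Smaller clusters can all be kept, provided later rounds produce correspondingly fewer of them. Appendix B constructs intensities that make this compensation exact.

### 4.2 GENERATION WITHOUT REMOVAL

Let $M_\varepsilon(N)$ be the least number of rounds with which an insertion-only sampler comes within total variation distance $\varepsilon$ of $P$.

**Theorem 2 (Insertion-only round complexity).** *For every fixed $\varepsilon\in(0,1)$,*
$$M_\varepsilon(N)=\Theta(D(N))\qquad\text{as }N\to\infty.\tag{4}$$
*If $\bar fK\operatorname{vol}(B_R)<1$, where $B_R$ is a ball of radius $R$, then a field-driven insertion-only sampler attains error $\varepsilon$ in $O(D(N)\log^dN)$ rounds.*

The construction for arbitrary activity uses a hidden target draw as auxiliary randomness. The second statement shows that, at low activity, this draw saves at most a polylogarithmic factor. Appendices A.3, B.2 and B.3 give the proof.

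### 4.3 REVERSE GENERATION WITH THE NOISY FIELD

Take $K=1$ and a constant reference intensity $\nu>0$. Let $P_t$ be the law obtained by retaining each point of a target sample with probability $e^{-t}$ and adding Poisson points of intensity $(1-e^{-t})\nu$. Write $\lambda_t$ for its Papangelou field. DPSM inserts at rate $\lambda_t(u;X)$ and removes at rate $d_t(u;X)=\nu/\lambda_t(u;X\setminus\{u\})$.

We use the following midpoint scheme on a grid $0=t_0<\dots<t_M=T$. Start from a Poisson process of intensity $\nu$. For $i=M,\dots,1$, put $\Delta_i=t_i-t_{i-1}$ and $\bar t_i=(t_i+t_{i-1})/2$. Remove each point independently with probability $1-e^{-\Delta_id_{\bar t_i}(u;X)}$, and then insert a Poisson batch of intensity $\Delta_i\lambda_{\bar t_i}(\cdot;X)$.

**Theorem 3 (Hard-core support).** *Assume case H, fix $\nu$ and $T$, and let $N$ be large. There is $\rho>0$ such that, on every grid with $t_i\le2t_{i-1}$ for $i\ge2$, the output $\widehat X$ satisfies*
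$$\Pr\big(p(\widehat X)>0,\ |\widehat X|\ge\rho N\big)\ge1-CN\sqrt{t_1}-e^{-cN}.\tag{5}$$
*On a dyadic grid, $O(\log N)$ steps make this probability tend to one. For any insertion-only sampler with $M\le cN$ rounds, the same event has probability at most $e^{-cN/M}$.*

The constants here also depend on $\nu$ and $T$. Appendix C gives the proof.

## 5 RESULTS FOR STANDARD PROCESSES

We apply the theorems with the interaction fixed and the window growing.

**Strauss benchmarks.** The unmarked DPSM benchmark has pair factor $0.4$, so it needs $\exp[(0.676\ldots+o(1))\sqrt{\log N}]$ insertion-only rounds. The three-type benchmark has same-type factors $0.25$, $0.35$ and $0.40$. The smallest determines the answer, which is
$$\Theta\big((\log N)^{-1/4}e^{\sqrt{\log2\,\log N}}\big).$$
The activities and cross-type factors affect only the constant.

**Hard-core benchmark.** With its global count penalty omitted, the four-type benchmark belongs to case H. It needs $\Theta(N)$ insertion-only rounds, the same order as inserting one point at a time.

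**Determinantal processes.** In case P, the lower bound of Theorem 2 uses only two facts. The count must be at least $\rho N$ with probability tending to one, and the second correlation function must be at most $C\|x-x'\|^s$. Both hold with $s=2$ for rescaled Haar-unitary eigenangles and for the Ginibre process. Thus $N$ unitary eigenangles need $\Omega(N^{2/3})$ insertion-only rounds, and the Ginibre process in a square of area $N$ needs $\Omega(N^{1/2})$.

## 6 DISCUSSION

For the interactions considered here, the value of removal is determined by same-type repulsion at contact. For a hard core, the product of rounds and removals must be of order at least the volume. For a Strauss interaction of any finite strength, the required removals decay faster than every power of the number of rounds.

The results have four limits. The upper bounds count rounds and removals, and ignore the cost of computing or learning the intensities. The lower bounds do not cover generators that move points or draw a dependent batch. Theorem 3 concerns support and density, and gives no total variation guarantee for DPSM. Finally, we do not prove matching upper bounds for determinantal processes.

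## GENERATIVE AI USAGE DISCLOSURE

This paper, including its proofs, was written by an AI system. It reports no numerical experiments.

## A LOWER BOUNDS

Fix a type $m$ and an integer $k\ge2$. Partition $W$ into $J$ congruent cubes, called boxes, of volume $v=N/J\le1$. Any desired side length at most one can be achieved within a factor of two. Define
$$\Phi(X)=\sum_Q\big(|X\cap(Q\times\{m\})|-k+1\big)_+ ,$$
where the sum is over boxes. This function is superadditive under superposition, and removing a point lowers it by at most one. Write $n_m(X)$ for the number of type-$m$ points.

### A.1 CLUSTERS CREATED BY THE SAMPLER

**Lemma 4 (Unavoidable clusters).** *Let $0<\rho\le1$ and $4kM\le\rho N$, and put*
$$h=\frac{MN}{e\,v\,k!}\Big(\frac{\rho v}{4M}\Big)^k.\tag{6}$$
*Let $I$ be the collection of all points inserted by an $M$-round batch sampler. Then*
$$\Pr\big(n_m(I)\ge\rho N,\ \Phi(I)=0\big)\le e^{-h}.$$
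*If $\mathbb E\,n_m(I)\ge\rho N$, then also $\mathbb E\,\Phi(I)\ge h$.*

*Proof.* Put $b=\lfloor\rho N/(2M)\rfloor$, so that $b-k+1\ge\rho N/(4M)$.

**One group.** Let $Y$ consist of $b$ i.i.d. type-$m$ points, with box probabilities $q_Q$. The $k$th smallest of $b$ unit exponential variables has the law of $\sum_{i=0}^{k-1}\xi_i/(b-i)$, where the $\xi_i$ are independent unit exponentials. Since $-\log(1-q)\ge q$, this gives
$$\Pr(\mathrm{Bin}(b,q)\ge k)\ge\Pr\big(\mathrm{Poi}((b-k+1)q)\ge k\big).\tag{7}$$
At $q=1/J$, the right side is at least $e^{-1}(\rho v/(4M))^k/k!=h/(MJ)$.

The function $q\mapsto\mathbb E(\mathrm{Bin}(b,q)-k+1)_+$ is convex, because its derivative is $b\Pr(\mathrm{Bin}(b-1,q)\ge k-1)$. Jensen's inequality and (7) give $\mathbb E\Phi(Y)\ge h/M$.

Multinomial counts satisfy $\Pr(n_Q\le a_Q\text{ for all }Q)\le\prod_Q\Pr(n_Q\le a_Q)$ (Mallows, 1968). The function $H(y)=-\log\Pr(\mathrm{Poi}(y)<k)$ is convex, because the survival function of a gamma variable of shape $k$ is log-concave. Also $H(y)\ge\Pr(\mathrm{Poi}(y)\ge k)$. Hence
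$$-\log\Pr(\Phi(Y)=0)\ge\sum_QH\big((b-k+1)q_Q\big)\ge J\,H\Big(\frac{b-k+1}{J}\Big)\ge\frac hM.$$

**All rounds.** In each round, reveal the types of the batch before its locations. Split its type-$m$ points into groups of size $b$, leaving fewer than $b$ unused. The total number of groups is at least $n_m(I)/b-M$, and $\rho N/b\ge2M$.

Each group is formed before its locations are revealed, so both one-group bounds hold conditionally on the past. Multiplying the probability bound over the first $M$ groups proves the first claim. Summing the expectation bound and using superadditivity proves the second. □

### A.2 CLUSTERS ALLOWED BY THE TARGET

**Lemma 5 (Target estimates).** *There is $\rho\in(0,1]$ such that, for large $N$ and $X\sim P$,*
$$\mathbb E\,n_m(X)\ge\rho N,\qquad\Pr(n_m(X)<\rho N)\le e^{-cN}.$$
*If $\gamma_{mm}\le g$ at all distances up to the box diameter, then*
$$\mathbb E\,\Phi(X)\le h':=\frac{N}{v\,k!}(\bar fv)^kg^{k(k-1)/2}.\tag{8}$$

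*Proof.* Place at least $cN$ disjoint cubes of side $2R+3$ in $W$. Condition on the configuration outside one cube, and give the empty configuration inside it weight one. By (2), the total weight is at most $\exp[\bar fK(2R+3)^d]$. Configurations consisting of one type-$m$ point in the central unit cube have total weight $z_m$. Each cube therefore contains a type-$m$ point with conditional probability at least $c$. Thus $n_m(X)$ dominates a binomial variable with mean of order $N$, which proves the first two claims.

The correlation function of $P$ at a $k$-point set $S$ is
$$\mathbb E\frac{p(X\cup S)}{p(X)}=\Gamma(S)\,\mathbb E\prod_{u\in S}f(u;X)\le\bar f^k\,\Gamma(S).$$
Integrating over each box and using $(n-k+1)_+\le\binom nk$ gives (8). □

### A.3 PROOFS OF THE LOWER BOUNDS

Use the constant $\rho$ of Lemma 5 and boxes of diameter at most $r_0$. It suffices to prove each bound for every type separately.

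*Proof of the lower bound in Theorem 1.* An exact sampler has $\mathbb E\,n_m(I)\ge\rho N$. It removes at least $\Phi(I)-\Phi(X)$ points, where $X$ is its output. Hence $\mathrm{Rem}(M,N)\ge h-h'$. By (6) and (8),
$$h'/h\le\big(C_0Mg^{k/2}\big)^{k-1},\qquad C_0=e\max\{1,4\bar f/\rho\}^2.$$
In each case we choose $k$ and $v$ so that $h'\le h/2$.

- **Case H.** Take $k=2$, $v\asymp1$ and $g=0$. Then $h\asymp N/M$.
- **Case P.** Take $k=2$ and $v\asymp M^{-d/s}$, with a constant small enough that $C_0Mg\le1/2$. Then $h\asymp NM^{-1-d/s}$.
- **Case S.** Take $v\asymp1$, $g=e^{-\beta}$ and $k=\lceil(2/\beta)\log(2C_0M)\rceil$. Then
$$\log(h/N)\ge-k\log M-k\log k-Ck\ge\log\Psi_m(M)-C\log M,$$
so $h\ge N\Psi_m(CM)$.

The condition $4kM\le\rho N$ follows from $N\ge CM\log M$. □

*Proof of the lower bound in Theorem 2.* An insertion-only sampler outputs $I$. Comparing the probabilities of $\{n_m\ge\rho N,\ \Phi=0\}$ shows that its total variation error is at least
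$$1-h'-e^{-h}-e^{-cN}.\tag{9}$$

In case H, take $k=2$ and $v\asymp1$. Then $h'=0$ and $h\ge cN/M$.

In case P, take $k=2$ and $v\asymp\delta N^{-d/(s+d)}$. Then $h'\le C\delta^{1+s/d}$ and $h\ge c\delta D_m(N)/M$. Fix $\delta$ so that $h'\le(1-\varepsilon)/3$.

In case S, take $v\asymp1$, $\tau=\sqrt{(2/\beta)\log N}$ and $k=\lceil\tau-\beta^{-1}\log\tau+C_1\rceil$. For some $\vartheta\in[0,1]$,
$$\tfrac\beta2k^2+k\log k=\log N+\beta(C_1+\vartheta)\tau+o(\tau).$$
By (8), $\log h'\le\log N-\frac\beta2k^2-k\log k+Ck$, with $C$ independent of $C_1$. Fix $C_1$ large enough that $h'\to0$. Then (6) gives
$$\log h\ge\log N-k\log k-k\log M-Ck\ge k\big(\tfrac\beta2k-\log M-C_2\big).$$
Thus $h\to\infty$ when $M\le e^{\beta k/2-C_2-1}$, and $e^{\beta k/2}\asymp D_m(N)$.

In every case, if $M\le c_\varepsilon D_m(N)$ for a small enough $c_\varepsilon$ and $N$ is large, then $4kM\le\rho N$ and (9) exceeds $\varepsilon$. □

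## B MATCHING SAMPLERS

Put $\Lambda=\exp[\bar fK(2R+1)^d]$ and $\kappa=8\Lambda$. For a given type, let $\theta=e^{-\beta/2}$ in case S and $\theta=1/2$ otherwise. Partition $W$ into congruent boxes $Q$ with side of constant order, small enough that:

- the side is at most one and the diameter is at most $r_0$;
- $\kappa\bar f\operatorname{vol}(Q)\le1/2$;
- $\gamma_{mm}\le\theta^2$ within a box, for each type.

A **block** is a box together with one type. There are $O(N)$ blocks. A **block law** is a law on a block whose density, relative to a Poisson process with intensity measure $\sigma$, is proportional to
$$\Gamma(w)G(w),\qquad\text{where }\sigma\le\bar f\,\mathrm dx\text{ and }1\le G\le\Lambda.\tag{10}$$

### B.1 EXACT GENERATION IN ONE BLOCK

**Proposition 6 (Compensated Poisson batches).** *For large $M$, every block law of type $m$ has an exact sampler with at most $CM$ Poisson rounds and at most $C\Psi_m(cM)$ expected removals. Until the first removal, its intensity depends only on the round index and the current configuration. All constants are uniform in $\sigma$ and $G$.*

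*Proof.* The density of a random $n$-point set will mean the density, relative to $\sigma^{\otimes n}$, of a uniformly random listing of it. Densities may have total mass below one, and statements about them hold almost everywhere. Juxtaposition denotes union.

**The target flow.** The target has density $\pi=G\pi_0$, where $\pi_0(w)=\Gamma(w)/(Z\,|w|!)$ and $Z\ge1$. Define
$$F(w)=\sum_{l\ge0}\int\pi(wy)\,\sigma^{\otimes l}(\mathrm dy).$$
This is the density of the first $|w|$ points of a target sample read in random order. It is symmetric, $F(\emptyset)=1$, and
$$\pi(w)=F(w)-\int F(wx)\,\sigma(\mathrm dx),\qquad\pi_0\le F\le2\Lambda\pi_0.\tag{11}$$
The last inequality uses $\gamma\le1$, $(n+l)!\ge n!\,l!$ and $e^{\sigma(Q)}\le2$. Integrating it shows that a target sample $X$ satisfies
$$\Pr(|X|\ge j)\le2\Lambda\,\theta^{j(j-1)}/j!.\tag{12}$$

Put $\phi_w(x)=(|w|+1)^{-1}\prod_{x'\in w}\gamma(x,x')$, so that $\pi_0(wx)=\pi_0(w)\phi_w(x)$. Since $(j+k)!\le j!\,k!\,(j+1)^k$, every $k$-tuple $y$ satisfies
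$$\pi_0(wy)\ge\pi_0(w)\,\frac{\Gamma(y)}{k!}\prod_{i=1}^k\phi_w(y_i).\tag{13}$$

**The sampler.** The sampler is specified by functions $e_w$, chosen below, with
$$0\le e_w\le\tfrac\kappa2\phi_w,\qquad\text{and hence}\quad q_w:=\int e_w\,\mathrm d\sigma\le\tfrac14.\tag{14}$$
Let $M_j=\lfloor M\theta^j\rfloor$, and let $j_*$ be the first index with $M_j=0$. Run phases $j=0,\dots,j_*-1$, where phase $j$ has $M_j$ rounds. During phase $j$, the intensity is zero unless the current configuration $w$ has exactly $j$ points. In that case its density relative to $\sigma$ is
$$\eta_w=\frac{-\log(1-q_w)}{q_wM_j}\,e_w\le\frac{\kappa\phi_w}{M_j},$$
with $\eta_w=0$ if $q_w=0$.

Read each nonempty batch in random order. A prefix $y$ of length $k\ge2$ **passes** if
$$\Gamma(y)\ge(\kappa^3/M_j)^{k-1}.\tag{15}$$
If all such prefixes pass, keep the whole batch. If the first failure has length $k$, keep the first $k-1$ points, remove the rest of the batch, and halt.

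If the sampler has not halted and has at least $j_*$ points after these phases, it enters a final stage. From the current set $w$, it appends one point with density $e_w$, or halts with probability $1-q_w$, and repeats. We implement this stage in one Poisson round below.

Starting phase $j$ at a $j$-point set $w$, a nonempty batch occurs with probability $q_w$, so its first point has density $e_w$. Since $\Pr(\mathrm{Poi}(a)\ge k)\le a^k/k!$, a union bound over the rounds shows that its first $k$ points have density at most
$$\frac{\kappa^k}{k!\,M_j^{k-1}}\prod_{i=1}^k\phi_w(y_i).\tag{16}$$
Each batch has mean size $a\le1/2$, and $\Pr(\mathrm{Poi}(a)\ge k+1)\le a\Pr(\mathrm{Poi}(a)\ge k)$. Given the points read so far, a batch therefore contains another point with probability at most $1/2$.

**Matching the flow.** Say that the sampler *visits* the empty set and each set obtained as the kept points are read one at a time. It *rests* at the empty set, at the end of each fully kept batch, and at every set in the final stage. From a resting set $w$, the next kept point has density $e_w$.

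We choose the $e_w$ by induction. Suppose they are defined for $|w|<n$ and satisfy (14), and that the visited set of each size $j\le n$ has density $F$. This holds for $n=0$.

For $|v|=n$, let $\ell(v)$ be the density of resting at $v$. By the continuation bound above, $F(v)/2\le\ell(v)\le F(v)$. Let $O(v,x)$ be the joint density of visiting $v$ without resting and then keeping $x$. Both $\ell$ and $O$ are determined by the choices already made.

In an event counted by $O$, the batch began at a set $w$ of size $j=n+1-k$ for some $k\ge2$. Its first $k$ points $y$ passed (15), and $wy=vx$. By (16), (11), (13) and (15), the density of such a pair $(w,y)$ is at most
$$F(w)\,\frac{\kappa^k}{k!\,M_j^{k-1}}\prod_i\phi_w(y_i)\le\frac{2\Lambda\kappa^k}{M_j^{k-1}\Gamma(y)}\,F(wy)\le\tfrac14\kappa^{4-2k}F(wy).$$
Because $F$ is symmetric, this bound is preserved when $v$ is relisted at random. Summing over $k\ge2$ gives $O(v,x)\le F(vx)$. We may therefore set
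$$e_v(x)=\frac{F(vx)-O(v,x)}{\ell(v)},\tag{17}$$
with $e_v=0$ when $F(v)=0$. By (11), $0\le e_v\le2F(vx)/F(v)\le4\Lambda\phi_v$, which is (14).

The density of visiting $v$ and keeping $x$ next is now $\ell(v)e_v(x)+O(v,x)=F(vx)$. This completes the induction. By (11), the density of ending at $v$ is $\pi(v)$. These densities have total mass one, so the sampler terminates almost surely and is exact.

**The final stage in one round.** By (14), the $i$th point appended in the final stage has conditional density at most $\kappa/(2i)$. Draw one Poisson batch with intensity measure $\kappa\sigma$, whose mean size is $a=\kappa\sigma(Q)\le1/2$. Given its first $i-1$ points, its $i$th point has conditional density
$$\frac{\Pr(\mathrm{Poi}(a)\ge i)}{\sigma(Q)\Pr(\mathrm{Poi}(a)\ge i-1)}\ge\frac{\kappa e^{-a}}{i}\ge\frac{\kappa}{2i}.$$
Accept successive points with probability equal to the ratio of the required density to this density. At the first rejection, remove that point and all later ones. The accepted sequence has the law of the final stage. The total number of rounds is at most $1+M/(1-\theta)$.

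**Counting removals.** By the continuation bound, a failure of (15) removes at most two points in conditional expectation. The final stage removes at most $1/2$ in conditional expectation, and it occurs only if the output $X$ has at least $j_*$ points. Hence
$$\mathbb E[\text{removals}]\le2\Pr(\text{failure})+\Pr(|X|\ge j_*).\tag{18}$$
We will use $M_j\ge M\theta^j/2$ for $j<j_*$, and $\theta^{j_*}<1/M$.

*Case S.* Here $\Gamma(y)=\theta^{k(k-1)}$. A failure at length $k$ in phase $j$ implies $\theta^{j+k}<2\kappa^3/M$, and the output then has $j+k-1$ points. Thus both events in (18) imply
$$|X|\ge n:=\big\lfloor(2/\beta)\log\big(M/(2\kappa^3)\big)\big\rfloor.$$
The output is exact, so (12) bounds (18) by
$$6\Lambda\,e^{-\beta n(n-1)/2}/n!\le M^C\Psi_m(M)\le\Psi_m(cM).$$

*Cases H and P.* Since $j_*>\log_2M$, (12) shows that the last term of (18) decays faster than every power of $M$. By (12) and (16),
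$$\Pr(\text{failure})\le\sum_{j<j_*}\frac{2\Lambda}{j!}\sum_{k\ge2}\frac{\kappa^k}{k!\,M_j}\;\sigma^{\otimes k}\big\{y:\Gamma(y)<(\kappa^3/M_j)^{k-1}\big\}.\tag{19}$$
In case H, bounding the last factor by one gives $C/M$.

In case P, we claim that for all $\delta>0$ and $k\ge2$,
$$\sigma^{\otimes k}\{\Gamma<\delta^{k-1}\}\le C^k\delta^{d/s}.\tag{20}$$
This is immediate for $\delta\ge1$. For $k=2$, the two points must lie within distance $C\delta^{1/s}$, which proves it. For $k\ge3$ and $\delta<1$, write $\Gamma(y)^2=\prod_i\prod_{l\ne i}\gamma(y_i,y_l)$. Some index $i$ must then satisfy
$$\prod_{l\ne i}\gamma(y_i,y_l)<\delta^{2(k-1)/k}\le\delta^{4/3}.$$
The function $\gamma(x,x')^{-3d/(4s)}\le C\|x-x'\|^{-3d/4}$ has a bounded integral in $x'$, uniformly in $x$. Markov's inequality with this exponent and a union bound over $i$ give (20).

Substituting (20) into (19) gives
$$\Pr(\text{failure})\le C\sum_{j<j_*}\frac{M_j^{-1-d/s}}{j!}\le CM^{-1-d/s}.\qquad\square$$

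### B.2 ARBITRARY ACTIVITY

*Proof of the upper bounds in (3) and (4).* Divide the blocks into a bounded number of classes, so that distinct blocks in a class are more than $R$ apart. Draw a hidden configuration $Y\sim P$, and process the classes in turn.

Condition on the part $\xi$ of $Y$ outside the current class. The blocks of the class are then independent. Each has a block law with $\sigma=f(\cdot;\xi)\,\mathrm dx$ and $G=1$. Run Proposition 6 independently and simultaneously in these blocks. The union of their batches in each round is one Poisson batch. Then replace $Y$ on these blocks by the outputs.

Each replacement is a Gibbs update, so $Y$ keeps the law $P$. After the last class, the generated configuration equals $Y$. Using Proposition 6 with parameter $\lfloor cM\rfloor$ gives at most $M$ rounds and at most $CN\Psi(cM)$ expected removals. This proves (3).

For an insertion-only sampler, make the same choices but leave the discarded points in the output. The output changes only if a removal would have occurred, so the total variation error is at most $CN\Psi(cM)$.

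In cases H and P, $N\Psi_m(cM)$ is arbitrarily small when $M$ is a large multiple of $D_m(N)$. In case S, put $A=\sqrt{(\beta/2)\log N}$. If $\log(cM)=A-\frac12\log A+1$, then $M\asymp D_m(N)$ and
$$\log\big(N\Psi_m(cM)\big)=-\tfrac4\beta A+O(\log^2A)\to-\infty.$$
Each $\Psi_m$ is decreasing for large arguments, so $O(D(N))$ rounds suffice. □

### B.3 FIELD-DRIVEN GENERATION AT LOW ACTIVITY

*Proof of the second statement of Theorem 2.* Put $\chi=\bar fK\operatorname{vol}(B_R)<1$.

**Decay of boundary influence.** We recall the standard coupling argument. Consider the conditional laws on a region under two boundary configurations $\xi,\xi'$ of positive density. For each, the birth–death chain with unit death rate and the conditional Papangelou field as birth rate converges to that law in total variation (Preston, 1975). Run both chains from the empty set, with common proposals of rate $\bar f$, common acceptance variables and common lifetimes.

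Let $\delta_i$ be the supremum over time of the intensity of discrepancies at locations more than $iR$ from $\xi\triangle\xi'$. Then $\delta_0\le\bar f$. A proposal more than $(i+1)R$ away is treated differently only if a discrepancy lies within distance $R$ of it. Hence $\delta_{i+1}\le\chi\delta_i$. The two conditional laws of a block at distance $r$ from $\xi\triangle\xi'$ therefore differ by at most $Ce^{-cr}$ in total variation.

**Marginal block laws.** Use $O(\log^dN)$ classes, with distinct blocks in a class at least $C\log N$ apart. Let $\xi$ be a configuration of positive density on the finished classes. The conditional marginal of a current block has the form (10), with $\sigma=f(\cdot;\xi)\,\mathrm dx$. Here $G(w)$ is the partition function of the other unfinished blocks, given $\xi\cup w$.

The contribution to $G(w)$ from configurations with no point within distance $R$ of the block does not depend on $w$. By (2), allowing such points multiplies this contribution by a factor in $[1,\Lambda]$. After rescaling, $1\le G\le\Lambda$.

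**The sampler.** Process the classes in order. In each block, use the intensities of Proposition 6 for this marginal and make no removals. Use intensity zero if $p(\xi)=0$. This sampler is field-driven. Each block agrees with its exact sampler except with probability $C\Psi(cM)$.

Expose the blocks of a class one at a time under $P$. By the decay estimate, with a large enough separation constant, each conditional block law is within $N^{-2}$ of its marginal given $\xi$. Coupling block by block bounds the total error by $CN\Psi(cM)+C/N$. The sampler uses $O(M\log^dN)$ rounds, and $M=O(D(N))$ suffices as in Appendix B.2. □

## C HARD-CORE SUPPORT UNDER DPSM

*Proof of Theorem 3.*

**Field bounds.** Write $a=e^{-t}$ and $\omega=(1-a)\nu$. Summing over the possible retained subsets shows that $P_t$ has density, relative to the unit-rate Poisson process, proportional to
$$p_t(X)=\sum_{S\subseteq X}\omega^{|X\setminus S|}a^{|S|}U(S),\qquad U(S)=\sum_{l\ge0}\frac{(1-a)^l}{l!}\int_{W^l}p(S\cup y)\,\mathrm dy.\tag{21}$$
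This is positive for $t>0$, and $\lambda_t(u;X)=p_t(X\cup\{u\})/p_t(X)$.

By (2), $U(S\cup\{u\})\le\bar f\,U(S)$. If $S$ has no point within distance $R$ of $u$, restricting $y$ to lie outside that ball and using (2) gives
$$U(S\cup\{u\})\ge z_1e^{-\bar f\operatorname{vol}(B_R)}U(S).$$
Consequently $\lambda_t\le\bar\lambda:=\max\{\nu,\bar f\}$ everywhere. If $X$ has no point within distance $R$ of $u$, then also
$$\lambda_t(u;X)\ge\underline\lambda:=\min\{\nu,z_1e^{-\bar f\operatorname{vol}(B_R)}\}.$$

Call a pair $u,u'\in X$ forbidden if $\gamma(u,u')=0$. Every nonzero term of (21) has a set $S$ that omits $u$ or $u'$. Thus
$$p_t(X)\le\omega\,p_t(X\setminus\{u\})+\omega\,p_t(X\setminus\{u'\}),$$
which gives
$$d_t(u;X)+d_t(u';X)\ge\frac1{1-e^{-t}}\ge\frac1t.\tag{22}$$
This holds for every configuration, so it remains valid after earlier discretization errors.

**Forbidden pairs.** Realize the batch in step $i$ by thinning independent Poisson proposals of intensity $\bar\lambda\Delta_i$. All points ever present then belong to a Poisson process of intensity $\nu+\bar\lambda T$.

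Let $V_i$ be the expected number of forbidden pairs at time $t_i$. Then $V_M\le CN$, and step $i$ creates at most $CN\Delta_i$ new forbidden pairs in expectation. By (22), an existing pair survives that step with probability at most $e^{-\Delta_i/\bar t_i}$.

For $i\ge2$, put $r=t_i/t_{i-1}\le2$. Then $\Delta_i/\bar t_i=2(r-1)/(r+1)\ge\frac12\log r$, so
$$\frac{V_{i-1}}{\sqrt{t_{i-1}}}\le\frac{V_i}{\sqrt{t_i}}+\frac{CN\Delta_i}{\sqrt{t_{i-1}}}.$$
Since $\sum_{i\ge2}\Delta_i/\sqrt{t_{i-1}}\le\sqrt2\int_0^Tt^{-1/2}\,\mathrm dt$, we obtain $V_1\le CN\sqrt{t_1}$. Therefore
$$\Pr(p(\widehat X)=0)\le V_0\le V_1+CNt_1\le CN\sqrt{t_1}.$$

**Positive density.** Place at least $cN$ disjoint cubes of side $2R+3$ in $W$. Attach independent uniform removal variables to each point. For each cube, consider the following event:

- it receives no proposals;
- it contains exactly one initial point, which lies in its central unit cube;
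- that point's removal variables would let it survive all steps at the constant rate $\nu/\underline\lambda$.

These events are independent and each has probability at least $c$. On each of them the point stays isolated, so it appears in the output. A binomial tail bound gives $|\widehat X|\ge\rho N$ with probability at least $1-e^{-cN}$, for some $\rho\in(0,1]$. This proves (5). The grid $t_i=2^{i-M}T$ for $i\ge1$, with $M=\lceil3\log_2N\rceil$, makes its right side tend to one.

**Insertion-only samplers.** Take $k=2$ and boxes of constant volume and diameter at most $r_0$. A configuration with $p(X)>0$ has $\Phi(X)=0$. Lemma 4 then bounds the probability of the event in (5) by $e^{-cN/M}$ whenever $M\le\rho N/8$. □
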